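\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\gap}{\operatorname{gap}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Convergence Exponent of Federated Learning over a Multiple Access Channel with Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast federated learning (FL) can converge when the clients reach the parameter server (PS) through digital messages on a multiple access channel (MAC), and every message satisfies $(\epsilon,\delta)$ local differential privacy (LDP).
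For smooth and strongly convex losses, Sonee and Rini obtained an optimality gap of order $1/T$ after $T$ iterations, and later private quantizers improve the factor in front of $1/T$.
We show that, under the same constraints and assumptions, the gap can decay exponentially in $T$.
When the loss is also regular to second order at its minimizer, we find the exact optimal exponent over all schemes, including those that allocate rates adaptively, in every dimension above an explicit threshold.
For pure LDP the threshold is $4\epsilon+8$.
The exponent is a min-max of Gallager functions over the MAC capacity region.
Its limit at large capacity is obtained in closed form for every $\delta$.
\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) trains a model on data that remain with a set of clients.
Over a wireless network the clients share one uplink, so their rates are coupled.
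Their messages may also reveal their data, which is commonly countered by local differential privacy (LDP).
Sonee and Rini \cite{SR} combined the two constraints, building on \cite{cpSGD,CT}.
Their clients quantize the local gradients, add binomial noise, and transmit within the capacity region of a Gaussian multiple access channel (MAC).
Their main theorem guarantees LDP at each iteration and an optimality gap of $O(1/T)$ after $T$ iterations.

Better private quantizers have been found since.
With $n$ clients, dimension $d$ and $b$ bits per message, the order-optimal error for averaging unit vectors is $d/(n\min\{\epsilon^2,\epsilon,b\})$ \cite{CKO}, and optimal constants are studied in \cite{AFT,Isik}.
Used in stochastic gradient descent, these quantizers still give the order $1/T$.
That order is unavoidable when the gradient oracle is stochastic \cite{ACMT}.
In \cite{SR}, however, the local gradients are exact averages over fixed datasets, so this lower bound does not apply.
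With exact gradients and no privacy, quantized methods converge exponentially \cite{MSL,LKH}.

A private mechanism is a noisy channel, which links the problem to error exponents.
For one sender and a given channel without feedback, Merhav \cite{Merhav} bounds the mean square error exponent for a $d$-dimensional parameter in terms of Gallager's function at $2/d$.
With feedback, Sahai \cite{Sahai} attains Gallager-type delay exponents if the zero-error capacity is positive, and smaller exponents otherwise.
In FL the channels must be designed, the senders compete for rate, and each sender's next message depends on what the others have sent.

\subsubsection*{Contributions}
Th.~\ref{th:lin} replaces the $O(1/T)$ bound of \cite[Th.~1]{SR} by an exponentially small one, with one bit per client per iteration and $\delta=0$.
Th.~\ref{th:main}, the main result, gives the exact optimal exponent over all mechanisms and all adaptive rate allocations.
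Th.~\ref{th:closed} evaluates this exponent when privacy is the bottleneck.

We borrow several ideas.
Recovering a sum from residues goes back to \cite{KM}; see \cite{Davies} for modular gradient quantization.
Rateless random codes whose acknowledgments are protected by a tree code are from \cite{Sahai}, and the use of tree codes to run interactive protocols is from \cite{Schulman}.
Signaling an exception by departing from the usual output law is the red-alert idea of \cite{BNZ}.
Our scheduling weights follow the exponential rule of queueing theory \cite{Stolyar}, and the converse adapts the H\"older argument of \cite{Arikan}.

\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$ and $\|\cdot\|$ for the Euclidean or operator norm.
Exponents and capacities are in nats.

\section{System Model and Problem Formulation}
\subsection{FL model with rate and privacy constraints}
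Client $i\in[n]$ holds a fixed dataset with differentiable empirical loss $\ell_i:\mathbb{R}^d\to\mathbb{R}$, where $d\geq2$.
The PS seeks the minimizer $\wv^*$ of $\bar\ell=\frac1n\sum_i\ell_i$.
Put $\gap(\wv)=\bar\ell(\wv)-\bar\ell(\wv^*)$.

The \emph{history} consists of the past messages and the randomness of the PS.
The clients learn it over a perfect downlink.
At iteration $t$ the PS chooses alphabet sizes $\Mv=(M_1,\ldots,M_n)$ as a function of the history.
The clients then reply independently.
Client $i$ draws a message in $[M_i]$ from a kernel $W_i^t(\cdot|\ell_i)$, which may depend on the history.
After $T$ iterations the PS outputs $\wv_T$.
A scheme is \emph{admissible} if it meets the two constraints of \cite{SR} for every history.

\noindent{\bf (i) -- Communication.}
The vector $\Mv$ belongs to the finite set $\Mcal$ defined by
\begin{equation}
\sum_{i\in\Scal}\ln M_i\leq\frac N2\ln\Big(1+\sum_{i\in\Scal}P_i\Big),\quad\forall\,\Scal\subseteq[n].
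\end{equation}
Here $N$ is the number of channel uses per iteration and $P_i$ is the power of client $i$.
As in \cite{SR}, such messages are taken to arrive without error.
Let $M_{\max}$ be the largest entry of any $\Mv\in\Mcal$.

\noindent{\bf (ii) -- Privacy.}
For given $\epsilon>0$ and $\delta\in[0,1)$, each kernel $W=W_i^t$ is \emph{private}, meaning that
\begin{equation}\label{eq:ldp}
W(\mathcal{Y}|x)\leq e^\epsilon W(\mathcal{Y}|x')+\delta
\end{equation}
for all inputs $x,x'$ and all sets $\mathcal{Y}$ of outputs.

\subsection{Optimization setting}
Let $\Fcal$ be the class of tuples $(\ell_i)$ such that $\|\nabla\ell_i(0)\|\leq D$, the loss $\bar\ell$ is $\lambda$-strongly convex, and $\gap(\wv)\leq\frac\mu2\|\wv-\wv^*\|^2$ for all $\wv$.
These are the assumptions of \cite[Th.~1]{SR}, with the gradient bound needed only at the initial point.
Put $\kappa=\mu/\lambda$.
For $\nu\geq0$, the subclass $\Fcal_\nu$ also requires an unknown matrix $H$ with
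\begin{equation}\label{eq:H}
\|\nabla\bar\ell(\wv)-H(\wv-\wv^*)\|\leq\nu\|\wv-\wv^*\|^2,\quad\forall\,\wv.
\end{equation}
This holds when $\bar\ell$ has a Lipschitz Hessian, as in ridge regression and regularized logistic regression.
We study
\begin{equation}
\mathcal{E}_T=\inf_{\text{admissible schemes}}\ \sup_{\Fcal_\nu}\ \E[\gap(\wv_T)].
\end{equation}
The optimization in \cite{SR} ranges over the parameters of one family of admissible schemes.

\subsection{Preliminaries}
A \emph{channel} is a pair $(Q,W)$ of a finite input law and a transition matrix.
Let $U$ be its output law and $I$ its mutual information, and define
\begin{align}
E_0(r)&=-\ln\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+r}}\Big)^{1+r},\\
B&=-\ln\sum_{x,y}Q(x)\sqrt{W(y|x)U(y)}.
\end{align}
The function $E_0$ is concave and nondecreasing, with $E_0(0)=0$ and $E_0'(0)=I$ \cite[Th.~5.6.3]{Gallager}.
With $M$ outputs, $e^{-B}\geq\sum_yU(y)^{3/2}\geq M^{-1/2}$.

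Let $F(r,M)$ be the maximum of $E_0(r)$ over private channels with $M$ outputs.
By Carath\'eodory's theorem, any input law, finite or not, can be replaced by one on $M+1$ inputs with the same $E_0(r)$.
Hence the maximum is attained and is continuous in $r$.

Put $\chi=\tanh^2(\epsilon/2)$.
Binary randomized response (RR) has uniform input and transition probabilities $(1\pm\sqrt\chi)/2$.
It satisfies \eqref{eq:ldp} with $\delta=0$.
With $\alpha=1/(1+r)$, the binomial series gives $e^{-\alpha E_0(r)}\leq1-\alpha(1-\alpha)\chi/2$.
Thus, for RR,
\begin{equation}\label{eq:RR}
E_0(r)\geq\frac{r\chi}{2(1+r)},\qquad B=\frac{E_0(1)}2\geq\frac\chi8.
\end{equation}

\section{Main Results}
The scheme has three parts: a quantized descent method for noiseless links (Sec.~\ref{sec:q}), a private mechanism that runs this method reliably (Sec.~\ref{sec:p}), and a rate allocation rule (Sec.~\ref{sec:r}).
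Its optimality is stated in Sec.~\ref{sec:opt}.
All proofs are in the Appendix.

\subsection{Modulo quantization of gradients}\label{sec:q}
Suppose the PS knows that $\|\nabla\bar\ell(\wv)\|\leq\Theta$.
Fix an integer $l>2n$ and the step $s=4n\Theta/l$.
Client $i$ rounds $\nabla\ell_i(\wv)/s$ to the nearest integer vector and answers with its residue modulo $l$.
The sum of the rounded vectors has entries of magnitude at most $l/4+n/2<l/2$, so the residues determine it.
Multiplying it by $s/n$ gives an estimate $\hat\gv$ with
\begin{equation}\label{eq:q}
\|\hat\gv-\nabla\bar\ell(\wv)\|\leq\xi\Theta,\qquad\xi=2n\sqrt d/l.
\end{equation}

A method built from such queries is a \emph{query tree}.
Its nodes are the finite sequences over $[K]^n$, where $K=l^d$.
At node $v$, the PS has a model $\wv(v)$ and client $i$ has an answer $A_i(v)\in[K]$.
The \emph{true path} $v_0,v_1,\ldots$ starts at the root and appends the clients' answers at each step.
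Let $L(v)$ be the length of the longest common prefix of $v$ and the true path.

\begin{lemma}\label{lem:tree}
There are query trees with the following properties at every node $v$.

(a) For $l=\lceil16n\kappa\sqrt d\,\rceil$ and losses in $\Fcal$,
\[\gap(\wv(v))\leq2\mu D^2\lambda^{-2}e^{-L(v)/(2\kappa)}.\]

(b) For any integer $l>76n\kappa d$ and losses in $\Fcal_\nu$,
\[\gap(\wv(v))\leq c_l\,(76n\kappa d/l)^{2L(v)},\]
where $c_l$ depends only on $l,n,d,\lambda,\mu,D,\nu$.
\end{lemma}

\subsection{Coded privacy-preserving mechanism}\label{sec:p}
\subsubsection*{Blocks}
A \emph{block} lasts $\tau$ iterations.
Client $i$ enters it with an answer $a_i\in[K]$ and a binary word $c_i$ of known length.
The PS broadcasts an estimate $\hat h_i$ of $c_i$, called the \emph{leader}.
The client \emph{speaks} if $\hat h_i=c_i$ and \emph{objects} otherwise.

In each iteration, and for each client, the PS picks a private channel $(Q,W)$.
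It broadcasts fresh independent $Q$-distributed labels: $X(a)$ for each answer $a$, and $X'(h)$ for each word $h$.
An objecting client feeds $X'(c_i)$ to $W$.
A speaking client feeds $X(a_i)$, or at times one further fresh label introduced in Sec.~\ref{sec:r}.
The client transmits the output $Y$.
The message is thus drawn from a row of $W$ whatever the data, so \eqref{eq:ldp} holds.

The \emph{likelihood} $\mathsf{L}_i(h)$ is the product over the block of $U(Y)$ if $h=\hat h_i$, and of $W(Y|X'(h))$ otherwise.
The PS also forms \emph{scores} $\mathsf{S}_i(a)\geq0$, with $\mathsf{S}_i(a_i)>0$ for speaking clients.
For a set $\Scal\subseteq[n]$ and words $h_j\neq c_j$, let
\[r_\Scal=\prod_{j\in\Scal}\sqrt{\mathsf{L}_j(h_j)/\mathsf{L}_j(c_j)}.\]
Fix $\rho\in(0,1]$.
Let $g$ be either the constant $1$ or
\[g=\Big(\sum_{a\neq a_i}q(a)\,\mathsf{S}_i(a)/\mathsf{S}_i(a_i)\Big)^\rho\]
for a speaking client $i$ and a probability vector $q$.
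The block has \emph{quality} $\theta<1/2$ if, for all inputs and all these choices,
\begin{itemize}
\item[(B1)] $\E[g\,r_\Scal]\leq1/\theta$;
\item[(B2)] $\E[g\,r_\Scal]\leq\theta$ if $\Scal$ contains every objecting client, except when $\Scal=\emptyset$ and $g$ is the constant $1$.
\end{itemize}

\subsubsection*{Epochs}
An \emph{epoch} consists of $k$ blocks.
The words are initially empty.
At the end of epoch $b$, the PS announces a node $u_b$ and a guess of each $A_i(u_b)$.
Client $i$ appends $1$ to $c_i$ if its guess is right, and $0$ otherwise.

Any tuple of words $(h_i)$ determines a node by the following walk from the root.
At node $v$, find the earliest announcement with $u_b=v$ for which all the words have $b$-th bit $1$.
Move to the child given by its guesses, or stop if there is no such announcement.

The PS keeps a weight $\Lambda_i(h)$ for each word, starting from $1$.
Each block multiplies it by $\mathsf{L}_i(h)$, and both extensions of a word inherit its weight.
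The leaders are words of maximum weight, and the node they determine is the \emph{working node}.
Each block is run with the answers at the working node, and $u_b$ is the working node at the end of epoch $b$.
The guess for client $i$ maximizes the product of $\mathsf{S}_i(a)$ over the past blocks whose working node was $u_b$ and whose leader for $i$ is a prefix of the current one.
At the end of the last complete epoch, the PS takes the working node $\hat v$ and outputs $\wv_T=\wv(\hat v)$.

\begin{lemma}\label{lem:epoch}
Let the block have quality $\theta$, and put
\[\zeta=(2n+1)\Big(\frac{2n}{\theta^2}\Big)^n(2\theta)^k,\qquad\beta=\frac{(n+1)K^\rho}{(2\theta)^k}.\]
If $\zeta<1$ and $0<\gamma\leq\ln\beta$, then for every query tree
\begin{equation}\label{eq:epoch}
\E\big[e^{-\gamma L(\hat v)}\big]\leq\exp\Big(3\gamma-\frac{\gamma}{\ln\beta}\cdot\frac{\ln(1/\zeta)}{k\tau}\,T\Big).
\end{equation}
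\end{lemma}

Blocks of plain RR already give exponential convergence.

\begin{theorem}\label{th:lin}
Suppose $(2,\ldots,2)\in\Mcal$, and let $l=\lceil16n\kappa\sqrt d\,\rceil$.
There is a scheme, admissible with $\delta=0$, in which each client sends one bit per iteration and, for all $T$ and all losses in $\Fcal$,
\begin{equation}
\E[\gap(\wv_T)]\leq\frac{9\mu D^2}{\lambda^2}\exp\Big(-\frac{\chi\,T}{43\kappa(d+7n)\ln l}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The scheme of \cite{SR} needs more than $d$ bits per client, so Th.~\ref{th:lin} applies whenever that scheme is feasible.
The gain is for large $T$; over short horizons the $O(1/T)$ bounds can be smaller.
In both schemes privacy is guaranteed per iteration, and the privacy loss accumulates over the $T$ iterations.
\end{remark}

\subsection{Adaptive rate allocation}\label{sec:r}
Take $\rho=2/d$, and let $\Delta$ be the set of $(\rho_1,\ldots,\rho_n)$ with $\rho_i\geq0$ and $\sum_i\rho_i=\rho$.
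If client $i$ uses a channel with parameters $E_{0,i}$ and $B_i$, put $f_i=\min\{E_{0,i}(\rho_i),\rho_iB_i/\rho\}$.
Define
\begin{equation}\label{eq:Elow}
\underline E=\inf_{\Delta}\ \sup\ \sum_{i\in[n]}f_i,
\end{equation}
where the supremum is over $\Mv\in\Mcal$ and private channels with $M_1,\ldots,M_n$ outputs.

The PS should favor the clients whose recent messages were least informative.
Only the clients know which these are, so they report it by a one-bit flag.
Fix $0<E<\underline E$, and let a block consist of $m'$ \emph{frames} of $m$ iterations.
Put $\bar s=m\ln M_{\max}/(2\rho)$ and $\omega=1/(3\rho\bar s^2)$.
A speaking client keeps a progress counter $x_i$, and the PS keeps an estimate $z_i$ for every client.
Both are $0$ at the start of the block.
A frame proceeds as follows.

\begin{enumerate}
\item The PS sets $\rho_i=\rho e^{-\omega z_i}/\sum_je^{-\omega z_j}$.
It picks $\Mv\in\Mcal$ and private channels with $\sum_if_i\geq E$.
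Let $s_i=mB_i/\rho$, which is at most $\bar s$.

\item A speaking client sets its flag to $1$ if $x_i\geq z_i$, and to $0$ otherwise.
For each client, the PS gives weight $1$ to both flag values.
In each iteration it \emph{names} a value of largest weight and broadcasts a further label $X''$.
A speaking client feeds $X(a_i)$ if its flag is named, and $X''$ otherwise.
The weight of the named value is multiplied by $U(Y)$, and the other weight by $W(Y|X'')$.

\item At the end of the frame, the PS adds $s_i$ to $z_i$ if the value $1$ has the larger weight.
With $\alpha_i=1/(1+\rho_i)$, let
\begin{equation}\label{eq:score}
\mathsf{T}^\sigma(a)=\prod\frac{W(Y|X(a))^{\alpha_i}}{\sum_xQ(x)W(Y|x)^{\alpha_i}},
\end{equation}
the product being over the iterations of the frame in which $\sigma$ was named.
The score $\mathsf{S}_i(a)$, initially $1$, is multiplied by $(1+\mathsf{T}^0(a)+\mathsf{T}^1(a))/3$.
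A speaking client with flag $\sigma$ adds $\min\{s_i,(\ln\mathsf{T}^\sigma(a_i))_+\}$ to $x_i$.
\end{enumerate}

\begin{lemma}\label{lem:block}
If $m$ is large enough, and $m'$ is large enough given $m$, this block has quality
\begin{equation}\label{eq:theta}
\theta=n^{\rho/\omega}\big(3e(m+4)^ne^{-(m-1)E}\big)^{m'}
\end{equation}
for every $K$ and every word length.
\end{lemma}

\subsection{Solution of the optimization problem}\label{sec:opt}
\begin{theorem}\label{th:main}
Let
\begin{equation}\label{eq:Estar}
E^*=\min_{\substack{\rho_1+\cdots+\rho_n=2/d\\\rho_i\geq0}}\ \max_{\Mv\in\Mcal}\ \sum_{i\in[n]}F(\rho_i,M_i).
\end{equation}
For every $T$,
\begin{equation}\label{eq:conv}
\mathcal{E}_T\geq\frac{D^2\,e^{-TE^*}}{16\lambda n^2(3+2TE^*)},
\end{equation}
while $\liminf_{T\to\infty}-\frac1T\ln\mathcal{E}_T\geq\underline E$.
Suppose that at least one of the conditions
\begin{align}
&\frac{4\epsilon+8}d+\frac{4\delta}\chi\ln\frac{eM_{\max}}\delta\leq1,\label{eq:c1}\\
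&d\geq16+8\ln(3M_{\max}/\chi)\label{eq:c2}
\end{align}
holds, where \eqref{eq:c1} reads $d\geq4\epsilon+8$ if $\delta=0$.
Then $\underline E=E^*$, and so
\begin{equation}
\lim_{T\to\infty}-\frac1T\ln\mathcal{E}_T=E^*.
\end{equation}
\end{theorem}

The exponent does not depend on the condition number.
The converse allows arbitrary local computation, while the scheme uses only gradients.
When the capacity is large, \eqref{eq:Estar} reduces to a maximization over one scalar.

\begin{theorem}\label{th:closed}
Let $a=e^{\epsilon d/(d+2)}$ and
\begin{equation}\label{eq:Einf}
E_\infty=\ln\frac1{1-\delta}+\max_{0\leq q\leq1}\ln\frac{1+q(e^\epsilon-1)}{(1+q(a-1))^{1+2/d}}.
\end{equation}
The maximum is attained at
\[q^*=\frac{d}{2(a-1)}-\frac{d+2}{2(e^\epsilon-1)},\]
and $E^*\leq E_\infty$ for every MAC.
If $d\geq4\epsilon+8$ and $(2M,\ldots,2M)\in\Mcal$ for a positive integer $M$, then for every $\delta$
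\begin{equation}\label{eq:closed}
e^{-\underline E}\leq e^{-E_\infty}(1+e^\epsilon/M)+\delta M^{-2/d}.
\end{equation}
\end{theorem}

For positive powers and $d\geq4\epsilon+8$, both $\underline E$ and $E^*$ therefore tend to $E_\infty$ exponentially fast in $N$.
For $\delta=0$, the bound $E^*\leq E_\infty$ reflects the known extremality of two-level mechanisms \cite{KOV}.
The case $\delta>0$ rests on Lemma~\ref{lem:K} in the Appendix.

\section{Numerical Examples}
Consider the ridge regression setting of \cite{SR}: $n=2$, $d=10$, $N=40$, $P_1=P_2=10$ and $(\epsilon,\delta)=(4,10^{-2})$.
Each client can use $21^{10}$ symbols, and $q^*\approx0.0730$.
Here $d<4\epsilon+8$.
However, for $d\geq4$ the proof of \eqref{eq:closed} only needs $B\geq E_0(2/d)$ for one subset-selection channel.
That channel has $e^{-B}\approx0.662$ and $e^{-E_0(2/d)}\approx0.753$, so \eqref{eq:closed} applies and
\[0.2942\leq\underline E\leq E^*\leq0.2943.\]
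Asymptotically, the best scheme divides the gap by ten about every $7.8$ iterations.

Adaptive allocation can be necessary.
Let $n\geq2$, $N=2$, $P_i=1$, $\delta=0$ and $d\geq4\epsilon+8$.
Then one client can send one bit per iteration.
Every private channel with two outputs is RR with random pre- and post-processing \cite{KOV}.
By data processing, $F(\cdot,2)$ is the function $E_0$ of RR, which is strictly concave.
Th.~\ref{th:main} gives the exponent $E_0(2/(nd))$.
A schedule fixed in advance gives some client at most $T/n$ iterations.
The proof of \eqref{eq:conv}, with all the weight $2/d$ on that client, bounds its exponent by $E_0(2/d)/n$, which is strictly smaller.

\section{Conclusion}
With fixed datasets and per-iteration LDP, digital FL over a MAC converges exponentially.
The best exponent is \eqref{eq:Estar} under either of the conditions \eqref{eq:c1} and \eqref{eq:c2}.
Outside these conditions we have only the bounds $\underline E$ and $E^*$.
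The scheme uses random codes of exponential size and exhaustive decoding, and an efficient version remains to be found.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:tree}}
A node of depth $j$ carries a model $\wv_j$ and a radius $R_j$ that depends only on $j$.
Start from $\wv_0=0$ and $R_0=D/\lambda$.
We maintain $\|\wv_j-\wv^*\|\leq R_j$ on the true path.
Each new model is projected onto the intersection of the balls with centers $\wv_{j'}$ and radii $R_{j'}$ at its ancestors.
This set contains the parent's model, so it is nonempty.
On the true path it contains $\wv^*$, so the projection does not increase the error.
Every node $v$ then satisfies $\|\wv(v)-\wv^*\|\leq2R_{L(v)}$, whence $\gap(\wv(v))\leq2\mu R_{L(v)}^2$.

(a) Let $\gv=\nabla\bar\ell(\wv)$.
Bound $\bar\ell(\wv^*+\gv/\mu)$ above by smoothness and below by the tangent plane at $\wv$, as in \cite{GTD}.
Since $\gap(\wv)\geq\frac\lambda2\|\wv-\wv^*\|^2$, this gives
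\[\langle\gv,\wv-\wv^*\rangle\geq\frac\lambda2\|\wv-\wv^*\|^2+\frac{\|\gv\|^2}{2\mu}.\]
Hence $\|\gv\|\leq2\mu\|\wv-\wv^*\|$ and
\[\|\wv-\gv/\mu-\wv^*\|^2\leq(1-1/\kappa)\|\wv-\wv^*\|^2.\]
Query $\wv_j$ with $\Theta=2\mu R_j$ and move to $\wv_j-\hat\gv/\mu$.
As $\xi\leq1/(8\kappa)$, \eqref{eq:q} allows $R_{j+1}=(1-\frac1{4\kappa})R_j$.

(b) Run the steps of (a) until the radius $R$ satisfies $\nu R\leq\xi\mu$.
Then keep the model $\wv$ and the radius fixed for $d+1$ steps.
In these steps query $\wv$ and the points $\wv+R\mathbf{e}_1,\ldots,\wv+R\mathbf{e}_d$ with $\Theta=4\mu R$.
By \eqref{eq:H} and \eqref{eq:q}, the estimate at each such point $\wv'$ is within $8\xi\mu R$ of $H(\wv'-\wv^*)$.
The difference quotients therefore form a matrix $\hat H$ with
\[\|\hat H-H\|\leq16\sqrt d\,\xi\mu\leq\lambda/2.\]
By \eqref{eq:H} and strong convexity, the singular values of $H$ are at least $\lambda$.
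So $\|\hat H^{-1}\|\leq2/\lambda$ on the true path; elsewhere use the pseudo-inverse.

From then on, query $\wv_j$ with $\Theta=2\mu R_j$ and move to $\wv_j-\hat H^{-1}\hat\gv$.
Since $\|\hat\gv-H(\wv_j-\wv^*)\|\leq3\xi\mu R_j$, the new error is at most
\[\frac2\lambda(16\sqrt d+3)\xi\mu R_j\leq\frac{76n\kappa d}lR_j=:R_{j+1}.\]
The initial steps affect only $c_l$.\hfill$\square$

\subsection*{B. Proof of Lemma~\ref{lem:epoch}}
The true words determine a node $v_L$ of the true path.
Let $L_b$ be its depth after announcement $b$, with $L_0=0$.
If the walk of any tuple of words reaches $v_j$, then fully correct guesses have been announced at $v_0,\ldots,v_{j-1}$, and so $L\geq j$.
Hence $v_{L+1}$ has never been a working node, and $L_b\leq L_{b-1}+1$.

Let $\bar{\mathsf{S}}_i(a)$ be the product of the scores over the blocks in which the working node was $v_L$ and client $i$ spoke.
With $\eta=\theta^2/n$, define
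\begin{align*}
G_i&=\Big(\sum_{a\neq A_i(v_L)}\frac{\bar{\mathsf{S}}_i(a)}{\bar{\mathsf{S}}_i(A_i(v_L))}\Big)^\rho,&G&=\sum_iG_i,\\
\Gamma_j(h)&=\sqrt{\Lambda_j(h)/\Lambda_j(c_j)},&\Gamma_j&=\sum_{h\neq c_j}\Gamma_j(h),\\
\Pi&=\prod_i(1+\Gamma_i/\eta),&\Omega&=\sum_j\Gamma_j\Pi_j,
\end{align*}
where $\Pi_j$ is $\Pi$ without its $j$-th factor.
Then $\Pi\leq1+\Omega/\eta$ and $\Omega\leq n\eta\Pi$.
If the leader of client $j$ is wrong, then $\Omega\geq\Gamma_j\geq1$.

\emph{One block.}
We claim that a block multiplies each of $G_i\Pi$ and $\Gamma_j(h)\Pi_j$, $h\neq c_j$, by at most $2\theta$ in conditional mean.
Expand either quantity into monomials in the $\Gamma_{j'}(h')$.
Each monomial is multiplied by a factor $g\,r_\Scal$, where $\Scal$ is the set of clients whose words occur in it.

If $\Scal$ contains all objecting clients, (B2) applies.
Its exception does not arise: $\Scal=\emptyset$ occurs only in $G_i\Pi$, and with no objection the working node is $v_L$, so $G_i$ is updated.
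The monomials that omit a given objecting client $j'$ make up at most a fraction $(1+\Gamma_{j'}/\eta)^{-1}\leq\eta$ of the total, and (B1) applies to them.
The overall factor is at most $\theta+n\eta/\theta=2\theta$.

\emph{One epoch.}
Let $\vartheta=(2\theta)^k$, and let $V=\beta^{-L}(1+G)\Pi$ at the start of an epoch.
Primes denote values at its end, before the announcement.
By the claim, in conditional mean,
\[\E[G'\Pi']\leq\vartheta G\Pi,\qquad\E[\Omega']\leq\vartheta n\eta\Pi.\]
The announcement replaces $\Gamma_j'$ by $2\Gamma_j'+1$.
This multiplies each factor of $\Pi'$ by at most $2/\eta$.

If $L$ increases, the new node has no past scores, so $1+G$ becomes at most $(n+1)K^\rho=\beta\vartheta$.
The new $V$ is then at most $\beta^{-L}(2/\eta)^n(\vartheta+\Omega'/\eta)$.

If $G'<1$ and $\Omega'<1$, all leaders are right.
The PS then uses exactly the scores $\bar{\mathsf{S}}_i$, all guesses are right, and $L$ increases.
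So if $L$ does not increase, we have $G'\geq1$ or $\Omega'\geq1$, and thus $(1+G')\Pi'\leq2G'\Pi'+2\Omega'/\eta$.

In both cases the new $V$ is at most
\[\beta^{-L}(2/\eta)^n(\vartheta+2G'\Pi'+2\Omega'/\eta),\]
whose conditional mean is at most $\zeta V$.
Initially $V\leq\beta\vartheta$.
The value $V_b$ after announcement $b$ therefore satisfies $\E V_b\leq\beta\vartheta\zeta^b$.

\emph{The output.}
Let $J=\lfloor T/(k\tau)\rfloor$.
We show that
\begin{equation}\label{eq:out}
\E\beta^{-L(\hat v)}\leq\beta^2\zeta^J,
\end{equation}
which is trivial for $J=0$, when $\hat v$ is the root.
If all final leaders are right, then $L(\hat v)=L_{J-1}$.
This event contributes at most $\beta\vartheta\zeta^{J-1}\leq\beta^2\zeta^J/2$.

Otherwise, let $b\leq J-1$ be the first position at which some final leader is wrong, say that of client $j$.
Then $L(\hat v)\geq L_{b-1}\geq L_b-1$.
Let $\Gamma_j^b$ be the part of $\Gamma_j$ due to the words whose first error is at position $b$.
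It equals $1$ just after announcement $b$, and on the present event it is at least $1$ at the end.
Each epoch multiplies $\Gamma_j^b\Pi_j$ by at most $\vartheta$ in mean, and each announcement multiplies it by at most $(2/\eta)^n$.
So the pair $(b,j)$ contributes at most
\[\beta\,\E[V_b]\Big(\frac\zeta{2n+1}\Big)^{J-b}\leq\frac{\beta^2\zeta^J}{(2n+1)^{J-b}}.\]
These terms sum to at most $\beta^2\zeta^J/2$, which proves \eqref{eq:out}.

Since $1/\zeta\leq\beta$, the right side of \eqref{eq:out} is at most $\beta^3\zeta^{T/(k\tau)}$.
Jensen's inequality for the power $\gamma/\ln\beta$ gives \eqref{eq:epoch}.\hfill$\square$

\subsection*{C. Proof of Theorem~\ref{th:lin}}
We first record two facts about one iteration, valid for any channel.
Let $\phi(y)=\sum_xQ(x)\sqrt{W(y|x)}$, so that $\phi\leq\sqrt U$ and $\sum_y\phi\sqrt U=e^{-B}$.
Given the past, the label $X$ that is fed and the output $Y$ have law $QW$.
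The other labels are independent of them.

For $h\neq c_i$, the iteration multiplies $\sqrt{\mathsf{L}_i(h)/\mathsf{L}_i(c_i)}$ by
\[\sqrt{\frac{W(Y|X'(h))}{U(Y)}},\ \ \sqrt{\frac{U(Y)}{W(Y|X)}}\ \text{ or }\ \sqrt{\frac{W(Y|X'(h))}{W(Y|X)}},\]
according as the leader is $c_i$, $h$ or neither.
The means are $e^{-B}$, $e^{-B}$ and $\sum_y\phi^2\leq e^{-B}$.
Hence:
\begin{itemize}
\item[(P1)] the factor has conditional mean at most $e^{-B}$;
\item[(P2)] in the first case, its mean given $Y$ and all labels other than $X'(h)$ is $\phi(Y)/\sqrt{U(Y)}\leq1$.
\end{itemize}

Now take $\rho=1$ and a block of $\tau=\lceil16/\chi\rceil\leq17/\chi$ iterations of RR, with $\mathsf{S}_i(a)=\prod\sqrt{W(Y|X(a))}$.
For a speaking client and $a\neq a_i$, the ratio $\mathsf{S}_i(a)/\mathsf{S}_i(a_i)$ has mean $(\sum_y\phi^2)^\tau\leq e^{-\tau B}$.
The clients are independent within the block.
So (P1), (P2) and \eqref{eq:RR} show that the block has quality $\theta=e^{-2}$.

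Take $k=\lceil4n\ln l\rceil$.
Since $l\geq22n$, we have $(2n+1)(2ne^4)^n\leq(330n)^n\leq l^{2n}$.
Also $1.3<\ln\frac1{2\theta}<1.31$.
It follows that $\ln(1/\zeta)\geq0.8k$ and $\ln\beta\leq(d+7n)\ln l$.
Apply Lemma~\ref{lem:epoch} with $\gamma=1/(2\kappa)$ to the tree of Lemma~\ref{lem:tree}(a), and use $2e^{3/2}<9$.\hfill$\square$

\subsection*{D. Proof of Lemma~\ref{lem:block}}
\emph{One speaking client in one frame.}
Condition on the past, and write $\mathrm{d}x_i,\mathrm{d}z_i\in[0,s_i]$ for the increments over the frame.
Note that $mB_i=\rho s_i\geq\rho_is_i\geq mf_i$.

After $t$ iterations, let $\psi_t$ be the square root of the ratio of the weights of the false and the true flag value.
Let $\pi_t$ be the partial product \eqref{eq:score} for the true flag and answer, raised to the power $-\rho_i$.
Facts (P1) and (P2) hold for $\psi_t$ by the same computation.
So the flag is decoded wrongly with probability at most $\E\psi_m\leq e^{-\rho s_i}$.

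If the true flag is named, $\pi_t$ is multiplied by a factor of mean $e^{-E_{0,i}(\rho_i)}\leq e^{-f_i}$.
Otherwise $\pi_t$ is unchanged and $\psi_t\geq1$.
Using (P2) in the first case and (P1) in the second, we get $\E[\pi_t\psi_t]\leq e^{-tf_i}$.
The two cases also give
\[\E\pi_{t+1}\leq e^{-f_i}\E\pi_t+\E[\pi_t\psi_t].\]
Hence $\E\pi_m\leq(m+1)e^{-(m-1)f_i}$, and
\begin{equation}\label{eq:dx}
\E e^{-\rho_i\mathrm{d}x_i}\leq\E\pi_m+e^{-\rho_is_i}\leq(m+2)e^{-(m-1)f_i}.
\end{equation}

\emph{A potential for the block.}
Let $\Scal$ contain all objecting clients.
For $i\in\Scal$, put $y_i=u_i=z_i$.
For $i\notin\Scal$, let $y_i$ be the point of $[z_i-\bar s,z_i+\bar s]$ nearest to $x_i$, and put $u_i=(y_i-x_i)_+$.
In both cases $\mathrm{d}y_i\in[0,\bar s]$.
With $r_\Scal$ denoting the partial product so far, define
\[\Psi(\mathbf{y})=\Big(\sum_ie^{-\omega y_i}\Big)^{\rho/\omega},\qquad Z=\Psi(\mathbf{y})\,e^{\rho\sum_iu_i}\,r_\Scal.\]

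On the segment from $\mathbf{y}$ to $\mathbf{y}+\mathrm{d}\mathbf{y}$, coordinate $i$ stays in $[z_i-\bar s,z_i+2\bar s]$.
There, $-\partial_i\ln\Psi\geq e^{-3\omega\bar s}\rho_i\geq(1-3\omega\bar s)\rho_i$.
Since $3\omega\bar s^2\rho=1$,
\[\Psi(\mathbf{y}+\mathrm{d}\mathbf{y})\leq\Psi(\mathbf{y})\exp\Big(1-\sum_i\rho_i\mathrm{d}y_i\Big).\]
So a frame multiplies $Z$ by at most $e\prod_iZ_i$.
Here $Z_i=e^{-\rho_i\mathrm{d}y_i+\rho\,\mathrm{d}u_i}$, multiplied for $i\in\Scal$ by the frame's contribution of client $i$ to $r_\Scal$.
The $Z_i$ are independent given the past.
There are three cases.
\begin{itemize}
\item Let $i\in\Scal$.
By (P1), $\E Z_i\leq e^{(\rho-\rho_i)s_i-mB_i}\leq e^{-mf_i}$.

\item Let $i\notin\Scal$ have flag $1$.
Before and after the frame, $y_i=\min\{x_i,z_i+\bar s\}$ and $u_i=0$.
Hence $Z_i\leq e^{-\rho_i\mathrm{d}x_i}+e^{-\rho_i\mathrm{d}z_i}$.
The second term has mean at most $e^{-\rho_is_i}+e^{-\rho s_i}\leq2e^{-mf_i}$.

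\item Let $i\notin\Scal$ have flag $0$.
Before and after the frame, $y_i=x_i+u_i$ and $u_i=(z_i-\bar s-x_i)_+$.
Hence $\mathrm{d}u_i\leq\mathrm{d}z_i$ and $Z_i=e^{-\rho_i\mathrm{d}x_i+(\rho-\rho_i)\mathrm{d}u_i}$.
If the flag is decoded correctly, then $Z_i\leq e^{-\rho_i\mathrm{d}x_i}$.
Wrong decoding adds at most $e^{-\rho s_i}e^{(\rho-\rho_i)s_i}\leq e^{-mf_i}$ to the mean.
\end{itemize}
By \eqref{eq:dx}, $\E Z_i\leq(m+4)e^{-(m-1)f_i}$ in every case.
Initially $Z=n^{\rho/\omega}$.
Since $\sum_if_i\geq E$, we get $\E Z\leq3^{-m'}\theta$ at the end of the block.

For every $i$ we have $\Psi(\mathbf{y})\geq e^{-\rho y_i}$ and $u_i\geq0$.
Therefore $Z\geq r_\Scal$ if $\Scal\neq\emptyset$, and $Z\geq e^{-\rho x_i}$ for every $i$ if $\Scal=\emptyset$.

\emph{The scores.}
Let client $i$ speak.
Then $\mathsf{S}_i(a_i)\geq3^{-m'}e^{x_i}$.
Within the block, the labels of its wrong answers affect only their own scores.
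Given everything else, these labels are independent with their prescribed laws, so $\mathsf{S}_i(a)$ has mean $1$ for $a\neq a_i$.
By Jensen's inequality, the conditional mean of $g$ is at most $3^{m'}e^{-\rho x_i}\leq3^{m'}$.
Together with the two lower bounds on $Z$, this proves (B2).

For an arbitrary $\Scal$, (P1) gives $\E r_\Scal\leq1$, so $\E[g\,r_\Scal]\leq3^{m'}$.
By \eqref{eq:theta}, $3^{m'}\leq1/\theta$ when $m$ and then $m'$ are large.
This gives (B1) and $\theta<1/2$.\hfill$\square$

\subsection*{E. Proof of Theorem~\ref{th:main}}
\emph{Achievability.}
Assume $\underline E>0$ and fix $0<E<\underline E$.
Run the tree of Lemma~\ref{lem:tree}(b) with the blocks of Lemma~\ref{lem:block}.
Apply Lemma~\ref{lem:epoch} with $k$ large and $\gamma=2\ln(l/(76n\kappa d))$.
Since $K^\rho=l^2$, the ratio $\gamma/\ln\beta$ is at most $1$ and tends to $1$ as $l\to\infty$.
Hence
\[\liminf_{T\to\infty}-\frac1T\ln\mathcal{E}_T\geq\frac{\ln(1/\zeta)}{kmm'}.\]
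Let $k$, $m'$ and $m$ tend to infinity, in this order.
By \eqref{eq:theta}, the right side tends to $E$.

\emph{Converse.}
Let $(\rho_i)$ attain \eqref{eq:Estar}, and put $\alpha_i=1/(1+\rho_i)$.
Take $\ell_i(\wv)=\frac\lambda2\|\wv-X_i\|^2$, with $X_1,\ldots,X_n$ independent and uniform on the centered ball of radius $R=D/(2\lambda)$.
These losses lie in $\Fcal_\nu$.
Condition on the randomness of the PS.
Given the $X_i$, a transcript $\mathsf{t}$ has probability of the form $\prod_ip_{i,\mathsf{t}}(X_i)$.
So the $X_i$ are independent given $\mathsf{t}$.
With $\hat X_i=\E[X_i|\mathsf{t}]$ and $\mathsf{e}=\sum_i\E\|X_i-\hat X_i\|^2$, it follows that
\begin{equation}\label{eq:var}
\E[\gap(\wv_T)]\geq\lambda\mathsf{e}/(2n^2).
\end{equation}

Write $\|p\|_\alpha=(\E\,p(X_1)^\alpha)^{1/\alpha}$ under the uniform law.
Fix a partial transcript, which fixes the next $\Mv\in\Mcal$ and the next kernels $W_i$.
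For $p=p_{i,\mathsf{t}}$, apply the definition of $F$ to the input law proportional to $p^{\alpha_i}$:
\[\sum_y\|p\,W_i(y|\cdot)\|_{\alpha_i}\geq e^{-F(\rho_i,M_i)}\|p\|_{\alpha_i}.\]
Multiplying over $i$ and iterating gives, for complete transcripts,
\begin{equation}\label{eq:vol}
\sum_{\mathsf{t}}\prod_i\|p_{i,\mathsf{t}}\|_{\alpha_i}\geq e^{-TE^*}.
\end{equation}

Let $\sigma=e^{-TE^*-1}$ and $V_i=\max\{\sigma,\|X_i-\hat X_i\|/R\}^d$.
For fixed $\mathsf{t}$ and uniform $X_i$, comparing volumes gives $\Pr(V_i\leq u)\leq u$.
Hence $\E V_i^{-1}\leq1+d\ln(1/\sigma)$.
By H\"older's inequality,
\[\E[p_{i,\mathsf{t}}V_i^{\rho_i}]\geq\|p_{i,\mathsf{t}}\|_{\alpha_i}(\E V_i^{-1})^{-\rho_i}.\]
Also $\prod_iV_i^{\rho_i}\leq\sigma^2+\sum_i\|X_i-\hat X_i\|^2/R^2$.
Multiply over $i$, sum over $\mathsf{t}$, and use \eqref{eq:vol} and $d\geq2$:
\[\sigma^2+\frac{\mathsf{e}}{R^2}\geq\frac{e^{-TE^*}}{(1+d\ln(1/\sigma))^{2/d}}\geq\frac{e^{-TE^*}}{3+2TE^*}.\]
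The term $\sigma^2$ is at most half of the right side.
With \eqref{eq:var}, this proves \eqref{eq:conv}.

\emph{Equality of the exponents.}
Clearly $\underline E\leq E^*$.
For the reverse inequality, take a channel attaining $F(r,M)$ with $0<r\leq\rho$ and $2\leq M\leq M_{\max}$; in the remaining cases $F=0$.
It suffices to show $\rho I\leq B$, since then $E_0(r)\leq rI\leq rB/\rho$.
Comparison with RR in \eqref{eq:RR} gives $I\geq\chi/4$.

Let $S=W(Y|X)/U(Y)$, with $X\sim Q$ and $Y\sim U$ independent.
Then $I=\E\psi(S)$ for $\psi(s)=s\ln s-s+1$, and $\E(1-\sqrt S)^2=2(1-e^{-B})\leq2B$.
On $[0,1]$ we have $\psi(s)\leq2(1-\sqrt s)^2$, by comparing second derivatives.
For $s\geq1$ and $t\geq0$, the inequality $1-e^{-x}\geq x/(1+x)$ gives
\[\psi'(s)=\ln s\leq(2+t)(1-s^{-1/2})+(\ln s-t)_+.\]
Integrating and taking expectations,
\begin{equation}\label{eq:IB}
I\leq(4+2t)B+\E[(S-e^t)_+(\ln S-t)_+].
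\end{equation}
Since $S\leq1/U(Y)$ and $\E[S|Y]=1$, we have for every $u$
\begin{equation}\label{eq:tail}
\E[S(\ln S-u)_+]\leq\sum_yU(y)\Big(\ln\frac{e^{-u}}{U(y)}\Big)_+\leq\frac M{e^{u+1}}.
\end{equation}

Under \eqref{eq:c2}, take $t=u=\ln(3M/\chi)$.
The last term of \eqref{eq:IB} is at most $\chi/8\leq I/2$.
So $I\leq(8+4t)B\leq dB/2$.

Under \eqref{eq:c1}, take $t=\epsilon$.
Averaging \eqref{eq:ldp} over $x'$ gives $\E(S-e^\epsilon)_+\leq\delta$.
If $\delta>0$, use $(\ln S-\epsilon)_+\leq u+(\ln S-u)_+$ and \eqref{eq:tail} with $u=\ln(M/\delta)$.
This yields, for every private channel,
\begin{equation}\label{eq:IB2}
I\leq(4+2\epsilon)B+\delta\ln(eM/\delta),
\end{equation}
where the last term is absent if $\delta=0$.
By \eqref{eq:c1} and $I\geq\chi/4$, that term is at most $(1-\frac{4\epsilon+8}d)I$.
So again $I\leq dB/2$.\hfill$\square$

\subsection*{F. Proof of Theorem~\ref{th:closed}}
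\begin{lemma}\label{lem:K}
Let $a>1$, $0<\rho\leq1$, $p=1+\rho$, and
\[C=\max_{0\leq q\leq1}\frac{1+q(a^p-1)}{(1+q(a-1))^p}.\]
If $Z,Z'$ are i.i.d., nonnegative and finitely valued, then
\[\Phi(Z):=\E\min\{Z,aZ'\}^p\leq C(\E Z)^p.\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: reduction to powers of $a$.}
Fix the probabilities of the atoms, and vary their values $z_j\geq0$ subject to $\E Z=1$.
The hyperplanes $z_j=az_{j'}$ cut this simplex into polytopes.
On each of them $\Phi$ is convex, so its maximum is at a vertex.
At a vertex, the nonzero values are all linked by chains of equalities $z_j=az_{j'}$.
Otherwise two unlinked groups could be rescaled in opposite directions, with either sign, inside the polytope.

By homogeneity we may thus assume $Z\in\{0,1,a,\ldots,a^k\}$.
Conditioning on $Z>0$ multiplies $\Phi(Z)/(\E Z)^p$ by $\Pr(Z>0)^{p-2}\geq1$.
So we may also assume $Z\geq1$.

\emph{Step 2: the maximizer.}
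Let $\sigma=(a^p-1)/(a-1)$ and $c(x)=\sigma x-(\sigma-1)$.
On $(0,\infty)$, the ratio $c(x)/x^p$ equals $1$ at $x=1$ and $x=a$.
Its only critical point is its maximum, at $x_*=p(\sigma-1)/(\rho\sigma)\in(1,a)$.
So $c$ is the tangent to $Cx^p$ at $x_*$.
Moreover $x_*=1+q^*(a-1)$, where
\[q^*=\frac1\rho\Big(\frac1{a-1}-\frac p{a^p-1}\Big).\]
The function $h(s)=s/(e^s-1)$ is convex.
With $s=\ln a$, this gives
\begin{equation}\label{eq:qstar}
q^*=\frac{h(s)-h(s+\rho s)}{\rho s}\leq\frac{h(\rho s)-h(2\rho s)}{\rho s}=\frac1{1+a^\rho}.
\end{equation}

\emph{Step 3: induction on $k$.}
Let $\varphi(x)=c(x)$ on $[1,x_*]$ and $\varphi(x)=Cx^p$ beyond.
Then $c(x)\leq\varphi(x)\leq Cx^p$ and $\varphi'(x)=\sigma\max\{1,x/x_*\}^\rho$.
We prove $\Phi(Z)\leq\varphi(\E Z)$, which is clear if $Z=1$ almost surely.

Let $q=\Pr(Z>1)>0$ and $x=\E[Z/a\,|\,Z>1]$.
Then $\E Z=y:=1-q+qax$.
The induction hypothesis, applied to $Z/a$ given $Z>1$, gives
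\[\Phi(Z)\leq f(x):=1-q+q(1-q)a^p+q^2a^p\varphi(x).\]
For $x\geq x_*$, we have $f'(x)=q^2a^p\sigma(x/x_*)^\rho\leq qa\,\varphi'(y)$, because $y\geq qax$ and $q\leq q^\rho$.
So it suffices to show $f(x)\leq\varphi(y)$ for $1\leq x\leq x_*$.

In that range, with $y_0=1+q(a-1)\leq y$ and $z=qa^\rho$,
\[f(x)=c(y_0)+z\sigma(y-y_0).\]
If $z\leq1$, this is at most $c(y)\leq\varphi(y)$.
If $1<z\leq a^\rho$, then $y\geq y_0\geq x_*$ by \eqref{eq:qstar}, and so
\[\varphi(y)=Cy^p\geq z^{p/\rho}c(yz^{-1/\rho})=z\sigma y-(\sigma-1)z^{p/\rho}.\]
The right side is at least $f(x)$ exactly when
\[(\sigma-1)\frac{z^{p/\rho}-1}{z-1}\leq\sigma\big(1+(a-1)a^{-\rho}z\big).\]
The quotient equals $\frac p\rho\int_0^1(1+t(z-1))^{1/\rho}dt$, which is convex in $z$.
The right side is affine, so it suffices to check the endpoints.
At $z=a^\rho$, both sides equal $\sigma a$.
At $z=1$, the inequality reads $x_*\leq1+(a-1)a^{-\rho}$, which follows from \eqref{eq:qstar}.
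\end{IEEEproof}

Now take $\rho=2/d$ and $a=e^{\epsilon/p}$, so that $e^{E_\infty}=C/(1-\delta)$.
Step 2 gives the stated maximizer.
For a private channel, apply the lemma to $Z=W(y|X)^{1/p}$ and sum over $y$.
With $X,X'$ i.i.d.\ from $Q$, \eqref{eq:ldp} gives
\[Ce^{-E_0(\rho)}\geq\E\sum_y\min\{W(y|X),e^\epsilon W(y|X')\}\geq1-\delta.\]
So $F(\rho,\cdot)\leq E_\infty$.
Choosing $\rho_1=\rho$ in \eqref{eq:Estar} gives $E^*\leq E_\infty$.

For \eqref{eq:closed}, start from the subset-selection channel \cite{YB} on $[M]$.
Its input is a uniform subset of size $qM=\lfloor q^*M\rfloor$.
Outputs inside the subset are $e^\epsilon$ times as likely as the others.
Denote its parameters by $\tilde E_0=\tilde E_0(\rho)$ and $\tilde B$.
Since $0\leq q^*-q\leq1/M$,
\begin{align*}
e^{-\tilde E_0}&=\frac{(1+q(a-1))^p}{1+q(e^\epsilon-1)}\leq\frac{1+e^\epsilon/M}C,\\
e^{-\tilde B}&=\frac{1+q(e^{\epsilon/2}-1)}{\sqrt{1+q(e^\epsilon-1)}}.
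\end{align*}
This channel satisfies \eqref{eq:ldp} with $\delta=0$.
So \eqref{eq:IB2} and $d\geq4\epsilon+8$ give $\tilde E_0\leq\tilde B$.

Add an independent uniform symbol of $[M]$ to the input.
With probability $\delta$, output this symbol on $M$ further letters.
Otherwise use subset selection.
The resulting channel is private, has $2M$ outputs, and satisfies
\begin{align*}
e^{-E_0(\rho)}&=(1-\delta)e^{-\tilde E_0}+\delta M^{-\rho},\\
e^{-B}&=(1-\delta)e^{-\tilde B}+\delta M^{-1/2}.
\end{align*}
As $\rho\leq1/2$, we have $B\geq E_0(\rho)$.
If every client uses this channel, concavity of $E_0$ gives $f_i\geq(\rho_i/\rho)E_0(\rho)$.
Hence $\underline E\geq E_0(\rho)$, which proves \eqref{eq:closed}.\hfill$\square$

\end{document}
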